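# Globally Optimal Distributional Counterfactual Explanations With Sharp Convergence Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

A distributional counterfactual explanation (DCE) is an input sample that stays near the factual sample in sliced Wasserstein distance while the model's outputs approach a target distribution. The convergence theorem of You et al. (2025) bounds a gradient norm by $O(T^{-1/2})$, which does not imply that either requirement is met. This paper proves convergence to the global optimum and determines the rate. With $N$ projections, $T$ rounds of single-instance searches give a certified optimality gap of $O(\min\{N,T\}^{3/2}/T^2)$, for every bounded model and in every dimension. Requiring $n$ equally weighted points adds $O(\min\{N,n\}^{1/2}/n)$. The first term is optimal among all randomized methods. The second is optimal among polynomial-time methods unless $\mathrm{NP}\subseteq\mathrm{BPP}$, and it is the exact order of the worst-case duality gap. For smooth models, the optimality gap replaces the initial objective value in the gradient bound.

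## 1 Background

A counterfactual explanation says how an input would have to change for a model to respond differently. You et al. (2025) posed this question for a population. Their DCE problem limits a transport cost $Q_x$ between the counterfactual and factual inputs, and a transport cost $Q_y$ between the resulting outputs and a target. Their algorithm descends on $Q=(1-\eta)Q_x+\eta Q_y$ while adjusting $\eta$. Its guarantee, their Theorem 5.1, has the form

$$\min_{t\le T}\|\widetilde\nabla Q(\mathbf v^t,\eta^t)\|\le C'\left[\frac{Q_x(\mathbf v^0)+Q_y(\mathbf v^0)+\Delta}{T+1}\right]^{1/2}.\tag{1}$$

Here $\mathbf v^t$ collects the points and transport plans, $\widetilde L$ is a smoothness constant, $C'\ge(2\widetilde L)^{1/2}$, and $\Delta\ge0$ accounts for changes in $\eta$.

**Motivation and Challenges** A small gradient does not show that the constraints hold, and an unsuccessful run does not show that they are infeasible. A global guarantee faces three obstacles. The problem is nonconvex in its $nd$ coordinates. Its relaxation to probability measures is convex but nonsmooth, so generic dimension-free methods again converge at rate $T^{-1/2}$. Finally, independent sampling from a relaxed solution can lose order $n^{-1/2}$. Appendix A reviews earlier work.

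**Main Contribution** Theorem 5.1 gives a certified global gap that decays as $T^{-2}$ for fixed $N$, down to a rounding error of order $1/n$. It also strengthens (1). Theorem 6.1 shows that both terms are optimal, including their dependence on $N$, with no logarithmic loss. Theorem 4.1 determines how well one weight $\eta$ can represent the two constraints.

The algorithm is a centroid method on transport potentials, with a Laplace prior adapted to their multiscale structure. Each round calls a global search over a single instance, which is a stronger operation than evaluating a gradient. Some such operation is unavoidable, because DCE with $n=1$ is already a global search. Corollary 5.2 gives the guarantee when only values and gradients of the model are available.

## 2 Preliminaries and Problem Setup

Throughout, $c$ and $C$ denote positive absolute constants.

**Transport Costs** For probability measures on $[0,1]$, write

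$$\mathcal W^2(\omega,\lambda)=\int_0^1|F_\omega^{-1}-F_\lambda^{-1}|^2,\qquad \mathcal W_1(\omega,\lambda)=\int_0^1|F_\omega^{-1}-F_\lambda^{-1}|.$$

Factoring a difference of squares gives

$$|\mathcal W^2(\omega,\lambda)-\mathcal W^2(\omega',\lambda)|\le2\mathcal W_1(\omega,\omega').\tag{2}$$

**DCE Problem Formulation** The data are factual points $\mathbf x'_1,\dots,\mathbf x'_n\in\mathbb R^d$, targets $y_1^*,\dots,y_n^*$, unit vectors $\theta_1,\dots,\theta_N$, thresholds $U_x,U_y$, and a model $b$. Instance $i$ may move within an arbitrary nonempty set $\mathcal X_i\subset\mathbb R^d$, which can encode immutable or categorical features. Put $\mathcal M=\prod_i\mathcal X_i$.

Let $f_0=b$ and $f_k(x)=\theta_k^\top x$. Let $\lambda_0$ be the empirical law of the targets, and for $k\ge1$ let $\lambda_k$ be that of the numbers $f_k(\mathbf x'_i)$. We assume that, for each $k$, the admissible values of $f_k$ and the support of $\lambda_k$ lie in one interval of length one, which we translate to $[0,1]$. For intervals of length $R$, the rates below are multiplied by $R^2$.

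A *mixed counterfactual* is a measure $\rho=\frac1n\sum_i\rho_i$, where each $\rho_i$ is a finitely supported probability measure on $\mathcal X_i$. We identify $\mathbf x\in\mathcal M$ with its empirical measure. Define

$$Q_x(\rho)=\frac1N\sum_{k=1}^N\mathcal W^2(f_k\sharp\rho,\lambda_k),\qquad Q_y(\rho)=\mathcal W^2(f_0\sharp\rho,\lambda_0),$$

$$\mathcal L(\rho,\eta)=(1-\eta)(Q_x(\rho)-U_x)+\eta(Q_y(\rho)-U_y),\qquad V(\rho)=\max_{\eta\in[0,1]}\mathcal L(\rho,\eta).$$

Thus $\mathcal L(\cdot,\eta)$ is the objective $Q$ at optimal plans, up to a constant. Both constraints hold exactly when $V\le0$. The problem is

$$[\text{DCE Problem}]\qquad V^*=\inf_{\mathbf x\in\mathcal M}V(\mathbf x).$$

Proposition 3.3 connects it to the chance constraints.

**Single-Instance Search** In one *round*, a method specifies piecewise linear functions $\phi_0,\dots,\phi_N$. For each $i$, it receives a point that minimizes

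$$x\mapsto\sum_{k=0}^N\phi_k(f_k(x))\tag{3}$$

over $\mathcal X_i$ to within $\xi\ge0$, together with its model output. If all the sets $\mathcal X_i$ coincide, a round is one minimization in $\mathbb R^d$ and returns one point.

The two rates of this paper are

$$\varepsilon_T=\frac{\min\{N,T\}^{3/2}}{T^2},\qquad\gamma_n=\frac{\min\{N,n\}^{1/2}}{n}.$$

## 3 Theoretical Foundations of Global DCE

This section expresses the objective in multiscale coordinates, bounds the cost of rounding, and treats sampling error. The proofs are in Appendix B.

**Multiscale Expression** Fix a mesh $h=2^{-\ell}$. Let $\Lambda_0(s)=s$. For $1\le j\le\ell$, let $\Lambda_j(s)$ be the vector of the $2^{j-1}$ symmetric tent functions of height one on the dyadic intervals of length $2^{1-j}$. Together with the constant function, these form the Faber–Schauder basis of the continuous piecewise linear functions with knots on $\{0,h,\dots,1\}$. Each $\Lambda_j(s)$ is nonnegative and has $\ell_1$ norm at most one. Set

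$$\Psi(\rho)_{kj}=\int\Lambda_j(f_k(x))\,d\rho(x),\qquad N_0=1,\quad N_k=N\ \ (k\ge1).$$

Let $\mathcal K$ be the polytope of vectors $w=(\int\Lambda_j\,d\omega_k)_{k,j}$, where $\omega_0,\dots,\omega_N$ are probability measures on the grid. These measures are affine functions of $w$. Define $\bar{\mathcal L}(w,\eta)$ and $\bar V(w)$ by substituting $\omega_k$ for $f_k\sharp\rho$ in $\mathcal L$ and $V$.

**Proposition 3.1.** *Every mixed counterfactual satisfies $\Psi(\rho)\in\mathcal K$ and $|\bar{\mathcal L}(\Psi(\rho),\eta)-\mathcal L(\rho,\eta)|\le h$. The function $\bar{\mathcal L}(\cdot,\eta)$ is convex. There is a polytope $\mathcal Z$ such that $\bar V(w)=\max_{(z,a)\in\mathcal Z}\{\langle z,w\rangle+a\}$ on $\mathcal K$, and every $(z,a)\in\mathcal Z$ satisfies*

$$\|z_{kj}\|_1\le2^{1-j}/N_k\quad\text{for all }k,j.\tag{4}$$

**Rounding** For $N<n$, correlated choices lose much less than independent sampling.

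**Proposition 3.2.** *Given a mixed counterfactual $\rho$, one can find in expected polynomial time an $\mathbf x\in\mathcal M$ with $\mathbf x_i\in\operatorname{supp}\rho_i$ and $\bar V(\Psi(\mathbf x))\le\bar V(\Psi(\rho))+C\gamma_n$.*

**Chance Constraints** The counterfactual depends on the data, so a confidence statement must hold uniformly over counterfactuals. We use the following standard estimate in place of the trimmed confidence limits of You et al.

**Proposition 3.3.** *Fix the directions. Suppose that the factual points and the targets are each i.i.d. samples from populations that satisfy the range assumption. Let $Q_x^\circ,Q_y^\circ$ be the costs to those populations, and put $\beta_n=(1+\sqrt{2\log(2/\alpha)})/\sqrt n$. Each of the events*

$$\sup_\rho|Q_x(\rho)-Q_x^\circ(\rho)|\le\beta_n,\qquad\sup_\rho|Q_y(\rho)-Q_y^\circ(\rho)|\le\beta_n$$

*has probability at least $1-\alpha/2$.*

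Lowering both thresholds by $\beta_n$ therefore enforces the chance constraints for the chosen directions.

## 4 Optimization for Global Problem Solving

**Optimality Condition** Theorem 4.1 of You et al. asserts that minimizing $Q$ for a suitable $\eta$ solves the constrained problem. For the constraints $Q_x\le U_x$ and $Q_y\le U_y$, this cannot hold exactly.

Take $n=N=d=1$, $\mathcal X_1=[0,1]$, $x'=0$, $y^*=1$, $b(x)=x^4$, $U_x=0.3$ and $U_y=0.9$. In the variable $u=x^2$, the feasible set contains $1/4$ and lies in $(0,0.3]$. On $(0,1/2)$, the function $Q=(1-\eta)u+\eta(1-u^2)^2$ is strictly concave if $\eta>0$ and strictly increasing if $\eta=0$. Hence no feasible point is a local minimizer for any weight. The following approximate statement does hold.

**Theorem 4.1.** *Let $D^*=\max_{\eta\in[0,1]}\inf_{\mathbf x\in\mathcal M}\mathcal L(\mathbf x,\eta)$. Then*

$$0\le V^*-D^*\le C\gamma_n.$$

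*In particular, there is a weight $\eta^*$ for which every minimizer of $V$ minimizes $\mathcal L(\cdot,\eta^*)$ to within $C\gamma_n$. For all $n$ and $N$, some instance has $V^*-D^*\ge c\gamma_n$.*

Appendix C contains the proof.

**Centroid Optimization** Given $T$, take $\ell=\lceil2\log_2T\rceil$, so that $h\le\varepsilon_T$. Put $K=360$ and $\beta=K^3\varepsilon_T$, and define

$$J_k=\frac{T}{KN_k},\quad\bar J_k=\max\{J_k,\sqrt{J_k}\},\quad j_k=\max\{0,\lfloor\log_2J_k\rfloor\},\quad\sigma_{kj}=\frac{2^{-j+|j-j_k|/2}}{N_k\bar J_k}.$$

Call a point *central* for a distribution if every closed half-space containing it has mass at least $1/4$. The mean of a log-concave density is central.

> **Algorithm 1: Global distributional counterfactual**
>
> 1. Set $\pi_1(z)\propto\exp(-\sum_{k,j}\|z_{kj}\|_1/\sigma_{kj})$.
> 2. For $t=1,\dots,T$:
>    - Choose a central point $z^t$ of $\pi_t$.
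>    - Run the search (3) with $\phi_k=\sum_j\langle z^t_{kj},\Lambda_j\rangle$ to obtain $\mathbf s^t\in\mathcal M$.
>    - Find a saddle point $(w^t,\tilde\eta^t)$ of $\bar{\mathcal L}(w,\eta)-\langle z^t,w\rangle$, minimizing over $\mathcal K$ and maximizing over $[0,1]$.
>    - Set $g^t=\Psi(\mathbf s^t)-w^t$ and $D_t=\bar V(w^t)+\langle z^t,g^t\rangle$.
>    - Set $H_t(z)=(1-\langle g^t,z-z^t\rangle/\beta)_+$ and $\pi_{t+1}\propto\pi_te^{-H_t}$.
> 3. Let $\hat\rho$ minimize $\bar V\circ\Psi$ over mixtures of the empirical measures $\mathbf s^1,\dots,\mathbf s^T$. Round it to $\hat{\mathbf x}$ by Proposition 3.2.
> 4. For a $t$ that maximizes $D_t$, set $\hat\eta=\tilde\eta^t$ and $\underline V=D_t-h-\xi$. Return $\hat\rho,\hat{\mathbf x},\hat\eta,\underline V$.

Every $\pi_t$ is log-concave. The saddle points and the mixture are found by linear programming.

**Riemannian Refinement** Let $Q(\mathbf x,\boldsymbol\mu,\boldsymbol\nu,\eta)$ be the weighted cost at fixed input plans $\boldsymbol\mu$ and output plan $\boldsymbol\nu$. For statements about gradients only, we use the smoothness condition of You et al.: $\mathcal M$ is a manifold with a retraction, and for all plans, weights and tangent vectors $\mathbf u$,

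$$Q(\mathrm{Retr}_{\mathbf x}(\mathbf u),\boldsymbol\mu,\boldsymbol\nu,\eta)\le Q(\mathbf x,\boldsymbol\mu,\boldsymbol\nu,\eta)+\langle\widetilde\nabla_{\mathbf x}Q,\mathbf u\rangle+\tfrac{\widetilde L}2\|\mathbf u\|^2.\tag{5}$$

> **Algorithm 2: Balanced descent**
>
> For $t=0,1,\dots$:
> 1. Compute optimal plans at $\mathbf x^t$. Let $G_t(\eta)=\widetilde\nabla_{\mathbf x}Q(\mathbf x^t,\boldsymbol\mu^t,\boldsymbol\nu^t,\eta)$.
> 2. Let $\eta^t$ maximize the concave quadratic $\mathcal L(\mathbf x^t,\eta)-\|G_t(\eta)\|^2/(2\widetilde L)$ on $[0,1]$.
> 3. Set $\mathbf x^{t+1}=\mathrm{Retr}_{\mathbf x^t}(-G_t(\eta^t)/\widetilde L)$.

## 5 Global Convergence Rate Analysis

**Theorem 5.1.** *Let $T\ge1$ and $E=C(\varepsilon_T+\gamma_n)+\xi$.*

1. *The output of Algorithm 1 satisfies $\underline V\le\mathcal L(\rho,\hat\eta)\le V(\rho)$ for every mixed counterfactual $\rho$. In particular, $\underline V\le V^*$. Moreover,*
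$$V(\hat\rho)-\underline V\le C\,\frac{\min\{N,T\}^{3/2}}{T^2}+\xi,\qquad V(\hat{\mathbf x})-\underline V\le E.$$

2. *Under (5), Algorithm 2 never increases $V$. From any starting point,*
$$\min_{0\le t\le T}\left\{\frac{\|G_t(\eta^t)\|^2}{2\widetilde L}+V(\mathbf x^t)-\mathcal L(\mathbf x^t,\eta^t)\right\}\le\frac{V(\mathbf x^0)-V^*}{T+1}.\tag{6}$$
*Started at $\hat{\mathbf x}$, all its iterates satisfy $V(\mathbf x^t)-\underline V\le E$, and*
$$\min_{0\le t\le T}\|G_t(\eta^t)\|\le\left[\frac{2\widetilde LE}{T+1}\right]^{1/2}.\tag{7}$$

3. *A randomized implementation of Algorithm 1 achieves part 1 with probability at least $0.9$. Outside the searches, its expected number of arithmetic operations is polynomial in $n,N,T,d$.*

The proof is in Appendix D. If the constraints can be met with slack $E$, then $\hat{\mathbf x}$ meets them. If $V^*>E$, then $\underline V>0$ certifies infeasibility. For $N\le n$, the accuracy $O(\sqrt N/n)+\xi$ is reached after $\lceil\sqrt{Nn}\rceil$ rounds. With a common admissible set and $N\ll n$, explaining the whole sample thus takes far fewer than $n$ searches.

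To compare with (1), note that $V^*\ge\max\{-U_x,-U_y\}$, so

$$V(\mathbf x^0)-V^*\le\max\{Q_x(\mathbf x^0),Q_y(\mathbf x^0)\}.$$

Thus (6) gives a bound at least as strong as (1), with no $\Delta$ and without any search. It also controls the complementary slackness error $V-\mathcal L$. With exact searches, (7) is

$$O\Big(\widetilde L^{1/2}\big(N^{3/4}T^{-3/2}+N^{1/4}(nT)^{-1/2}\big)\Big).$$

For fixed $n$, the second term eventually dominates. Replicating the data reduces it without changing the empirical laws or the number of searches.

**Corollary 5.2.** *Suppose that all $\mathcal X_i$ lie in a ball of diameter one on which $b$ has an $L$-Lipschitz gradient. Then Algorithm 1 can be run with $m$ evaluations of $(b,\nabla b)$ and no other access to the model. After a shift of $\underline V$, Theorem 5.1 holds with $\xi$ replaced by $\xi+8Lm^{-2/d}$.*

The exponent involves the dimension $d$ of one instance, although the problem has $nd$ variables.

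## 6 Lower Bound Results

**Theorem 6.1.**

1. *Let $N,T\ge1$ and $n\ge4T$. Consider any randomized method that makes at most $T$ calls, each an exact search round or an evaluation of $b$ and its derivatives at one point. There is an instance with a smooth model, a common compact admissible manifold in $\mathbb R^{N+2}$, and $V^*=0$, on which its output satisfies $\mathbb E\,V\ge c\,\varepsilon_T$. This holds even if the output may be mixed.*

2. *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time method finds, on every instance and with probability $0.9$, an $\mathbf x\in\mathcal M$ with $V(\mathbf x)\le V^*+c\gamma_n$. This holds even for an explicitly listed finite admissible set, where searching is trivial.*

The proof is in Appendix E.

## 7 Conclusions

Global DCE reduces to single-instance searches at the optimal rate $\varepsilon_T$. Returning exactly $n$ points costs $\gamma_n$, which matches both the worst-case duality gap and the threshold of computational hardness. The constants have not been optimized, and we report no experiments. The lower bounds use a dimension of order $N$, so a better dependence on $N$ remains possible when $d\ll N$.

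# Supplementary Materials

## A Related Work

You et al. (2025) introduced DCE and the weighted objective. Gu et al. (2026) extend it to nondifferentiable models and prove that their selection step does not increase $Q$ at a fixed weight. Tanguy et al. (2023) and Vauthier et al. (2025) study descent and critical points of sliced Wasserstein losses. Lodi and Ramírez-Ayerbe (2024) apply column generation to a different group counterfactual problem. We know of no earlier global rate for DCE.

The closest general framework is that of Bonnans et al. (2022), who relax an aggregative problem by randomization, solve it through individual best responses, and round the result. We follow that outline. Their rates require a smooth aggregate cost, which transport to an empirical measure is not. For nonsmooth costs, the dual methods of Cox et al. (2014) give rate $T^{-1/2}$ with accuracy certificates. Shapley–Folkman rounding, as in Dubois-Taine and d'Aspremont (2024), has an error linear in the number of coupling constraints.

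Altschuler and Boix-Adserà (2023) solve multimarginal transport with an oracle like (3), using a number of calls polynomial in the number and support size of the marginals. Alfonsi et al. (2021) obtain error $O(J^{-2})$ from $J$ piecewise affine test functions per marginal, under density assumptions. Combining such a discretization with cutting planes would suggest the rate $N^2/T^2$ up to logarithms. Our rate is smaller by a factor $\sqrt N$, needs no densities, and has a matching lower bound.

Several tools are borrowed:

- Sampled centroids come from Bertsimas and Vempala (2004). Our analysis combines them with the usual Gibbs variational argument for exponential weights.
- The advantage of Laplace priors on $\ell_1$-type smoothness classes is known in Bayesian statistics (Agapiou et al., 2021).
- The rounding combines the binary-digit scheme of Lovász et al. (1986) with the walk of Bansal et al. (2018).
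- Algorithm 2 adapts the linearization method (Pshenichnyj, 1994).
- The hardness proof amplifies a combinatorial gap by a sign matrix, in the spirit of Charikar et al. (2011).

## B Proofs of Propositions 3.1–3.3: Foundations

**Proof of Proposition 3.1.** Split each atom of $f_k\sharp\rho$ between its two neighboring grid points, preserving its mean. This preserves the integrals of all $\Lambda_j$, so $\Psi(\rho)\in\mathcal K$. The mean displacement is at most $h/2$, and (2) gives the error bound.

By linear programming duality, $\mathcal W^2(\omega,\lambda_k)$ is, for grid measures $\omega$, a maximum of finitely many functions $\int\phi\,d\omega+\text{const}$. This proves convexity. If the $y_i$ are the atoms of $\lambda_k$ and the $\psi_i$ their dual variables, we may take

$$\phi(s)=\min_i\{(s-y_i)^2-\psi_i\}=s^2-\max_i\{2y_is-y_i^2+\psi_i\}.$$

Thus $\phi$ is a difference of two convex functions with slopes in $[0,2]$.

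The tent coefficient of a function $u$ on $[l,r]$ is $u(\frac{l+r}2)-\frac12(u(l)+u(r))$. For convex $u$, its absolute value is at most $\frac{r-l}4(u'(r-)-u'(l+))$. Summing over one level and over both convex parts shows that the level-$j$ coefficients of $\phi$ have $\ell_1$ norm at most $2^{1-j}$. The level-zero coefficient $\phi(1)-\phi(0)$ lies in $[-1,1]$.

The cost with index $k$ has weight $1/N_k$. Hence $\bar V$ is a finite maximum of affine functions satisfying (4). Let $\mathcal Z$ be their convex hull. ∎

**Proof of Proposition 3.2.** By (4), $\bar V$ is 1-Lipschitz for the norm

$$\|e\|_*=\sum_{k,j}2^{1-j}\|e_{kj}\|_2/N_k.$$

It suffices to draw $\mathbf x$ so that $e=\Psi(\mathbf x)-\Psi(\rho)$ has $\mathbb E\|e\|_*\le C\gamma_n$, and to repeat until $\|e\|_*$ is at most twice this bound.

If $N\ge n$, draw $\mathbf x_i\sim\rho_i$ independently. Then $\mathbb E\|e_{kj}\|_2^2\le1/n$, so $\mathbb E\|e\|_*\le8/\sqrt n$.

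Suppose $N<n$. Bansal et al. (2018) prove that, for vectors $u_a$ of Euclidean norm at most one, one can draw signs $\chi_a$ in polynomial time such that $Y=\sum_a\chi_au_a$ satisfies $\mathbb Ee^{\langle\theta,Y\rangle}\le e^{20\|\theta\|^2}$ for all $\theta$. In particular, each coordinate of $Y$ has second moment at most $40$.

Define $v(x)_{kj}=N_k^{-1/2}2^{-j/4}\Lambda_j(f_k(x))$. These vectors are nonnegative with squared norm below $7$, so $\|v(x)-v(\tilde x)\|_2\le4$.

First change each $\rho_i$ by at most $1/n$ in $\ell_1$ so that its weights are multiples of $2^{-r_0}$, where $r_0$ is logarithmic in the input size. This costs at most $8/n$ in $\|\cdot\|_*$.

Then perform the following step for $r=r_0,\dots,1$. In each $\rho_i$, an even number of weights are odd multiples of $2^{-r}$. Pair the corresponding atoms. Apply the cited theorem to the vectors $(v(x)-v(\tilde x))/4$ of all pairs at once, and move mass $2^{-r}$ within each pair according to its sign. All weights remain nonnegative and become multiples of $2^{1-r}$.

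At the end, each $\rho_i$ is a point mass. By Minkowski's inequality, every coordinate of the total change in $\sum_i\int v\,d\rho_i$ during these steps has $L^2$ norm at most $4\sqrt{40}\sum_r2^{-r}<26$. Level $j$ has at most $2^j$ coordinates. These steps therefore contribute at most

$$\sum_{k,j}\frac{2^{1-j}}{N_k}\,2^{j/2}\,\frac{26\sqrt{N_k}\,2^{j/4}}n\le\frac{C(1+\sqrt N)}n$$

to $\mathbb E\|e\|_*$. ∎

**Proof of Proposition 3.3.** Let $\lambda_k^\circ$ be the population laws and $Z=\frac1N\sum_{k\ge1}\mathcal W_1(\lambda_k,\lambda_k^\circ)$. By (2), the first supremum is at most $2Z$. Writing $\mathcal W_1$ as the $L^1$ distance between distribution functions gives $\mathbb EZ\le1/(2\sqrt n)$. Changing one observation changes $Z$ by at most $1/n$, so McDiarmid's inequality gives $\mathbb P(Z>\mathbb EZ+t)\le e^{-2nt^2}$. Choose $t$ to make this $\alpha/2$. The same argument applies to $\mathcal W_1(\lambda_0,\lambda_0^\circ)$. ∎

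## C Proof of Theorem 4.1: Optimality Condition

The lower bounds use a classical embedding of $\ell_2$ into $\ell_1$ (compare Figiel et al., 1977). We prove the form we need.

**Lemma C.1.** *There is $c_0\in(0,1)$ such that, for $M\le\max\{1,c_0N\}$, a uniformly random $A\in\{\pm1\}^{N\times M}$ satisfies, with probability at least $0.9$,*

$$c_0\|e\|_2\le\|Ae\|_1/N\le\|e\|_2/c_0\quad\text{for all }e\in\mathbb R^M.$$

*Proof.* The case $M=1$ is immediate. Otherwise $N\ge2/c_0$. With probability at least $1-2e^{-N}$, the operator norm of $A$ is at most $C_0\sqrt N$ for an absolute $C_0$ (Vershynin, 2018, Theorem 4.4.5). On that event, $\|Ae\|_1/N\le C_0\|e\|_2$.

For a fixed unit vector $e$, each entry of $Ae$ has second moment $1$ and fourth moment at most $3$. By the Paley–Zygmund inequality, its absolute value is at least $1/2$ with probability at least $3/16$. Hoeffding's inequality then gives $\|Ae\|_1/N\ge1/16$, except with probability $\exp(-N/128)$.

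Take a union bound over a $1/(32C_0)$-net of the sphere with at most $(1+64C_0)^M$ points. For small $c_0$, the total failure probability is at most $0.1$. Outside the failure event, $\|Ae\|_1/N\ge1/32$ on the whole sphere. ∎

Such a matrix has distinct columns. Put $s_r=(\mathbf 1+A_{\cdot r})/2\in\{0,1\}^N$ and use the coordinate directions. If the counterfactual and factual measures have weights $p$ and $u$ on these points, then

$$Q_x=\frac{\|A(p-u)\|_1}{2N},\tag{8}$$

because the transport cost between two measures on $\{0,1\}$ is the absolute difference of their masses at $1$.

**Upper bound.** Weak duality gives $D^*\le V^*$. Theorem 5.1, whose proof does not use the present theorem, gives $V^*\le V(\hat{\mathbf x})\le\underline V+E\le D^*+E$. Let $T\to\infty$ and $\xi\to0$. If $\eta^*$ attains $D^*$ and $\mathbf x^*$ minimizes $V$, then $\mathcal L(\mathbf x^*,\eta^*)\le V^*\le D^*+C\gamma_n$.

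**Lower bound.** Suppose first that $\min\{n,c_0N\}\ge2$, and let $M$ be the largest even integer not exceeding it. Take $\mathcal X_i=\{s_1,\dots,s_M\}$ and a factual sample that contains every point. Let $b=1$ on the first half of the points and $b=0$ on the second half, and let all targets equal $1$. Then $Q_y$ is the mass of the second half.

Form $\mathbf x''$ from $\mathbf x'$ by moving one instance from each point of the second half to a distinct point of the first half. This lowers $Q_y$ by $M/(2n)$, and (8) gives $Q_x(\mathbf x'')\le\sqrt M/(2c_0n)$. Set

$$\delta=\frac{c_0^4}8,\qquad U_x=\frac{\delta\sqrt M}{2c_0n},\qquad U_y=Q_y(\mathbf x')-\frac{\delta M}{2n}.$$

Then $(1-\delta)\mathcal L(\mathbf x',\eta)+\delta\mathcal L(\mathbf x'',\eta)\le0$ for every $\eta$, so $D^*\le0$.

Now let $\mathbf x\in\mathcal M$ satisfy $Q_y(\mathbf x)-U_y<\delta M/(4n)$. The integer vector $e=n(p-u)$ then has $\|e\|_2^2\ge\|e\|_1\ge\delta M/2$. By (8),

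$$Q_x(\mathbf x)\ge\frac{c_0}{2n}\sqrt{\delta M/2}=2U_x.$$

Hence $V^*\ge\min\{U_x,\delta M/(4n)\}\ge c\gamma_n$.

If $\min\{n,c_0N\}<2$, then $\gamma_n\le C/n$. Take $\mathcal X_i=\{\mathbf 0,\mathbf 1\}\subset\mathbb R^N$ with $b(\mathbf 0)=0$ and $b(\mathbf 1)=1$, all factual points at $\mathbf 0$, and all targets equal to $1$. The attainable cost pairs are $(j/n,1-j/n)$ for $0\le j\le n$. The thresholds $U_x=1-U_y=1/(2n)$ give $D^*\le0$ and $V^*=1/(2n)$. ∎

## D Proof of Theorem 5.1: Convergence Rate

**Step 1: The certificate.** The saddle property says that, for all $w\in\mathcal K$,

$$\bar{\mathcal L}(w,\tilde\eta^t)\ge\bar V(w^t)+\langle z^t,w-w^t\rangle.\tag{9}$$

The search guarantees $\langle z^t,\Psi(\rho)\rangle\ge\langle z^t,\Psi(\mathbf s^t)\rangle-\xi$ for every mixed $\rho$. Take $w=\Psi(\rho)$ and apply Proposition 3.1 to obtain $\mathcal L(\rho,\tilde\eta^t)\ge D_t-\xi-h$. This proves the claim about $\underline V$.

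Write $\hat V=\bar V(\Psi(\hat\rho))$. We will prove

$$\hat V-\max_tD_t<\beta.\tag{10}$$

Given (10), Proposition 3.1 yields $V(\hat\rho)-\underline V\le\beta+2h+\xi$. Proposition 3.2 yields the same bound for $\hat{\mathbf x}$ with $C\gamma_n$ added. This gives part 1. Suppose, for a contradiction, that (10) fails.

**Step 2: A large gap gives a common margin.** By Proposition 3.1 and the minimax theorem,

$$\hat V=\max_{(z,a)\in\mathcal Z}\ \min_t\{\langle z,\Psi(\mathbf s^t)\rangle+a\}.$$

Let $(z^*,a^*)$ attain the maximum. Since $\bar V(w^t)\ge\langle z^*,w^t\rangle+a^*$, we have $\bar V(w^t)+\langle z^*,g^t\rangle\ge\hat V$. Subtracting $D_t$ gives $\langle g^t,z^*-z^t\rangle\ge\beta$ for every $t$. Consequently,

$$H_t(z)\le|\langle g^t,z-z^*\rangle|/\beta\quad\text{for all }z,t.\tag{11}$$

**Step 3: Each round removes a fixed fraction of the mass.** The set $\{z:\langle g^t,z-z^t\rangle\le0\}$ has $\pi_t$-mass at least $1/4$, and $H_t\ge1$ on it. Therefore

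$$\mathbb E_{\pi_t}e^{-H_t}\le1-\tfrac14(1-e^{-1})\le e^{-1/6}.$$

The product of these normalizing constants is $\mathbb E_{\pi_1}\exp(-\sum_tH_t)$. For any positive probability density $q$, Jensen's inequality and (11) give

$$\frac T6\le\mathrm{KL}(q\|\pi_1)+\sum_t\mathbb E_qH_t\le\mathrm{KL}(q\|\pi_1)+\frac1\beta\sum_t\mathbb E_q|\langle g^t,z-z^*\rangle|.\tag{12}$$

This is a deterministic statement about the completed run, so $q$ may depend on that run. Choose $q$ to have independent Laplace coordinates centered at $z^*$, with scale

$$\tau_{kj}=\frac{2^{-j_k-|j-j_k|/2}}{N_k\bar J_k}$$

in block $(k,j)$. Then $\sigma_{kj}/\tau_{kj}=4^{(j_k-j)_+}$.

**Step 4: The relative entropy.** In one dimension,

$$\mathrm{KL}\big(\mathrm{Lap}(a,\tau)\,\|\,\mathrm{Lap}(0,\sigma)\big)=\log\frac\sigma\tau+\frac{|a|+\tau e^{-|a|/\tau}}\sigma-1.$$

This is at most $\log(\sigma/\tau)+|a|/\sigma$ when $\tau\le\sigma$, and at most $a^2/(2\sigma^2)$ when $\tau=\sigma$. By (4),

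$$\|z^*_{kj}\|_1/\sigma_{kj}\le2\bar J_k\,2^{-|j-j_k|/2}.$$

If $J_k\ge1$, the first estimate bounds the contribution of index $k$ by

$$\log4\sum_{j<j_k}2^j(j_k-j)+2J_k\sum_j2^{-|j-j_k|/2}\le3J_k+12J_k.$$

If $J_k<1$, then $j_k=0$ and $\tau_{kj}=\sigma_{kj}$. The second estimate bounds the contribution by $2J_k\sum_j2^{-j}\le4J_k$. Since $\sum_kJ_k=2T/K$,

$$\mathrm{KL}(q\|\pi_1)\le30T/K=T/12.\tag{13}$$

**Step 5: The fluctuation.** Each $g^t_{kj}$ is a difference of two nonnegative vectors of $\ell_1$ norm at most one, so $\|g^t_{kj}\|_2^2\le2$. A Laplace variable of scale $\tau$ has variance $2\tau^2$. Hence

$$\mathbb E_q\langle g^t,z-z^*\rangle^2\le4\sum_{k,j}\tau_{kj}^2\le\sum_k\frac{B_k}{N_k},\qquad B_k=\frac{12\cdot4^{-j_k}}{N_k\bar J_k^2}.$$

If $J_k\ge1$, then $2^{j_k}\ge J_k/2$ and $N_k\le\min\{N,T\}$, so

$$B_k\le48K^4N_k^3/T^4\le48K^4\varepsilon_T^2.$$

If $J_k<1$, then $\min\{N,T\}\ge T/K$, so $B_k=12K/T\le12K^4\varepsilon_T^2$. Because $\sum_k1/N_k=2$, the Cauchy–Schwarz inequality gives

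$$\mathbb E_q|\langle g^t,z-z^*\rangle|\le10K^2\varepsilon_T=\beta/36.\tag{14}$$

Substituting (13) and (14) into (12) gives $T/6\le T/12+T/36$, which is false. This proves (10) and part 1.

**Step 6: The gradient bound.** Put $\mathbf u=-G_t(\eta^t)/\widetilde L$. The map $\eta\mapsto\mathcal L(\mathbf x^t,\eta)+\langle G_t(\eta),\mathbf u\rangle$ is affine. Its slope equals the derivative at $\eta^t$ of the quadratic in Algorithm 2, so $\eta^t$ also maximizes this affine map on $[0,1]$. Reoptimizing the plans cannot increase either cost. By (5),

$$V(\mathbf x^{t+1})\le\max_\eta\{\mathcal L(\mathbf x^t,\eta)+\langle G_t(\eta),\mathbf u\rangle\}+\tfrac{\widetilde L}2\|\mathbf u\|^2=\mathcal L(\mathbf x^t,\eta^t)-\frac{\|G_t(\eta^t)\|^2}{2\widetilde L}.$$

Thus $V(\mathbf x^t)-V(\mathbf x^{t+1})$ is at least the nonnegative expression in braces in (6). Summing over $t$ proves (6). For $\mathbf x^0=\hat{\mathbf x}$, part 1 gives $V(\mathbf x^0)-V^*\le E$, and (7) follows.

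**Step 7: Running time.** It remains to compute central points. We use three facts from Lovász and Vempala (2007).

- A half-space containing the mean of a log-concave density has mass at least $1/e$.
- A one-dimensional log-concave density of variance one is bounded by $1$.
- A density proportional to $e^{-H}$ on a ball, with $H$ convex, Lipschitz and given by an evaluation oracle, can be sampled to total variation error $\delta$ in time polynomial in the dimension, the radius, the Lipschitz constant and $1/\delta$.

Marginals of log-concave densities are log-concave. By the first two facts, any point within Mahalanobis distance $1/10$ of the mean is therefore central, since $1/e-1/10>1/4$.

The dimension of $z$ is $D=(N+1)2^\ell=O(NT^2)$. The average of $2000DT$ independent samples has expected squared Mahalanobis error $1/(2000T)$. By Markov's inequality, it is central except with probability $1/(20T)$.

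In the coordinates $y_{kj}=z_{kj}/\sigma_{kj}$, the density $\pi_t$ is proportional to $e^{-H}$, where $H=\|y\|_1+\sum_{s<t}H_s$. This function is convex. Its Lipschitz constant is polynomial, because $\sigma_{kj}\le\sqrt K$ and $1/\beta\le T^2$. Taking $w=\Psi(\mathbf s^s)$ in (9) gives

$$\langle z^s,g^s\rangle\le\bar V(\Psi(\mathbf s^s))-\bar V(w^s)\le1,$$

so $H(0)\le T(1+T^2)$. Hence $\int e^{-H}\ge\exp(-\mathrm{poly}(N,T))$. Since $H\ge\|y\|_1$, all but $\delta$ of the mass lies in a ball of radius $\mathrm{poly}(N,T,\log(1/\delta))$. The third fact now applies. Choose the sampling errors to sum to at most $1/20$. A union bound proves part 3. ∎

**Proof of Corollary 5.2.** A volume argument gives a net of the ball with at most $m$ points and radius $r=2m^{-1/d}$. Evaluate $(b,\nabla b)$ on it. Define $\tilde b(x)$ by the first-order expansion at a nearest net point, clipped to $[0,1]$. On the admissible sets, $|\tilde b-b|\le Lr^2/2$.

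By (2), replacing $b$ with $\tilde b$ changes $\mathcal L$ uniformly by at most $4Lm^{-2/d}$. Part 1 of Theorem 5.1 requires no continuity, so it applies to $\tilde b$, whose searches need no further evaluations. Lower the resulting $\underline V$ by $4Lm^{-2/d}$. ∎

## E Proof of Theorem 6.1: Lower Bounds

**Part 1.** Let $M=\min\{2T,\max\{1,\lfloor c_0N\rfloor\}\}$ and $J=\lceil2T/M\rceil$, so that $2T\le JM\le4T$. Fix $A$ as in Lemma C.1, with the associated points $s_r$. Define

$$S=\left\{\frac{2j\mathbf 1+s_r}{2J}:0\le j<J,\ 1\le r\le M\right\}\subset[0,1]^N.$$

The common admissible set is $S\times\mathbb S^1$, a union of $JM$ circles. The directions are the first $N$ coordinate vectors. Spread the factual sample as evenly as possible over the circles. Since $n\ge|S|$, each circle receives mass $u_s\ge1/(2|S|)$.

Let a counterfactual put masses $p$ on the circles. Write $e=p-u$, with blocks $e_j\in\mathbb R^M$. In coordinate $k$, both marginals lie on a grid of spacing $1/(2J)$, and their total variation distance is at least $\frac12\sum_j|(Ae_j)_k|$. Any coupling moves at least that much mass by at least one grid step. Therefore

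$$Q_x\ge\frac1{8J^2}\sum_j\frac{\|Ae_j\|_1}N\ge\kappa\|p-u\|_1,\qquad\kappa=\frac{c_0}{8J^2\sqrt M}\ge\frac{c_0M^{3/2}}{128T^2}\ge c\,\varepsilon_T.\tag{15}$$

Fix a smooth surjection $\zeta:\mathbb S^1\to[0,1]$ that vanishes on a half circle. Draw independent uniform angles $\alpha_s$ and set $b(s,\alpha)=\zeta(\alpha-\alpha_s)$. Extend $b$ smoothly so that, near each circle, it depends only on that circle's angle $\alpha_s$. Let all targets equal $1$, and let $U_x=U_y=0$. Moving each factual point to a maximum of $b$ on its circle shows that $V^*=0$.

To answer a search, take a minimizer $(s,\alpha)$ for the model with all angles zero, and return $(s,\alpha+\alpha_s)$. This answer is exact and depends on only one hidden angle. An evaluation also depends on at most one angle, if the extension is a sum of terms with disjoint supports around the circles. We may therefore simulate each call by disclosing one angle.

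Condition on the disclosed angles and on the method's randomness. This fixes the output. The set $S'$ of undisclosed circles has at least $|S|/2$ elements, so $u(S')\ge1/4$. Their angles remain independent and uniform.

- If $p(S')\le1/8$, then $\|p-u\|_1\ge1/4$, and (15) gives $V\ge\kappa/4$.
- If $p(S')>1/8$, each point on these circles has $b=0$ with probability at least $1/2$. The conditional expectation of $Q_y$ is then at least $1/16\ge\kappa/4$.

Thus $\mathbb EV\ge\kappa/4$ on average over the angles, and hence for some fixed choice of them.

**Part 2.** Petrank (1994) proves that, for some $\delta>0$, the following is NP-hard. Given $\mathcal T\subset[m]^3$, distinguish the case in which $\mathcal T$ contains a perfect three-dimensional matching from the case in which every matching has size at most $(1-\delta)m$.

Put $M=m+1$, $N'=\lceil M/c_0\rceil$ and $N=3N'$. Choose any $n\ge m$ that is polynomial in $m$. Draw $A\in\{\pm1\}^{N'\times M}$, and let the common admissible set be

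$$\{(s_{r_1},s_{r_2},s_{r_3}):(r_1,r_2,r_3)\in\mathcal T\cup\{(M,M,M)\}\}.$$

The factual sample consists of $(s_r,s_r,s_r)$ for $r\le m$ and $n-m$ copies of $(s_M,s_M,s_M)$. Use the coordinate directions, and set the model, the targets and the thresholds to zero. Then $V=Q_x$. A perfect matching gives $V^*=0$.

Suppose instead that all matchings have size at most $(1-\delta)m$, and that $A$ satisfies Lemma C.1. For a choice of $n$ triples, let $e^{(l)}\in\mathbb Z^M$ be the counts in position $l$ minus the factual counts, and put $\Sigma=\sum_{l=1}^3\|e^{(l)}\|_1$.

Exactly $m-e^{(1)}_M$ of the chosen triples lie in $\mathcal T$. Deleting at most $\sum_l\sum_{r\le m}(e_r^{(l)})_+$ of them leaves a matching, whose size is at least $m-\Sigma$. Hence $\Sigma\ge\delta m$. By (8) and integrality,

$$V\ge\frac{c_0}{6n}\sum_l\|e^{(l)}\|_2\ge\frac{c_0\sqrt{\delta m}}{6n}>c\,\gamma_n$$

for a sufficiently small absolute $c$, because $N=O(m)$. Running a method of accuracy $c\gamma_n$ and testing whether its output has $V\le c\gamma_n$ would distinguish the two cases with probability at least $0.9$. This would imply $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
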